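# Tight Bounds on the Lookup Tables of Random Access Schedulers for Relay Networks with ON-OFF Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relay Q-CSMA (RQ-CSMA) announces the ON-OFF channel states of a source and $N$ relays in every slot, and stores a schedule for each of the $2^{N+1}$ state vectors. We determine how far this table can be reduced. We consider all schedulers in which the full state vector is announced and each node then decides whether to transmit by reading $q\le N$ bits of a $K$-bit table, through a rule that does not depend on the traffic. The tables may be rewritten before every slot with knowledge of all queues. The channels are independent, and guarantees are worst case over their statistics.

A fraction $1/e$ of the achievable rate region needs only two bits. Any fixed larger fraction needs $\log K=\Theta(N/q)$ if the rule, like that of RQ-CSMA, does not use the channel statistics. If the rule may use them, a fraction $1-\epsilon$ that exceeds $1/e$ by a constant needs $\log K=\Theta\big(\frac Nq\min\{1,\frac{\log(1/\epsilon)}{q}\}\big)$. Both estimates hold up to an additive $O(\log N)$. Throughput optimality needs $K=\Theta(q2^{N/q})$. In particular, the table of RQ-CSMA is within a factor $8$ of the smallest that permits throughput optimality with one read.

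## I. Introduction

### A. Motivation

Queue-based CSMA finds a good schedule by making small changes to the previous one. Under fast fading this fails, because the previous schedule was chosen for channels that have since changed. Abad, Ercetin and Ekici [1] addressed the difficulty for a source and $N$ relays with ON-OFF channels. In their algorithm, RQ-CSMA, the nodes first learn the entire channel state vector. They then resume from the schedule that was used when this vector last occurred. Under a time scale separation assumption, it is shown in [1] that this is throughput optimal. Our proofs do not rely on that result.

The work per slot is counted in [1] as $O(N)$, since one entry has to be located in a table of size $2^{N+1}$. The table itself is too large for all but small networks. There are several natural ways to shrink it. One could merge similar states, hash the state vector, consult several small tables, or design the index for the known channel statistics. This paper determines what all such methods can achieve.

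### B. Related Work

Maximum weight scheduling is throughput optimal [2], and CSMA implementations for static channels were given in [3], [4]. Separate Markov chains for different channel states were used for cognitive radio in [5], and this approach is extended in [1]. CSMA over fading channels with a limited backoff rate is studied in [6]. Channel-aware ALOHA uses only the local channel state and asymptotically obtains a fraction $1/e$ of the centralized throughput [7]. The rate at which channel information must reach a single transmitter is studied in [8]. We know of no earlier lower bound on the tables of channel-indexed random access.

Our lower bounds view a lookup as a dialogue between the query and the memory, as in [9]. The underlying two-party problem is set disjointness. It requires $\Omega(N)$ bits in general [10], [11], and we use the information-theoretic method of [12]. Under product distributions it requires about $\sqrt N$ bits [13], [14]. For error $\epsilon$ the answer is $\sqrt{N\log(1/\epsilon)}$ up to logarithmic factors [15], and the dependence on the error is revisited in [16]. Asymmetric versions appear in [9], [17]. Theorems 3 and 4 below adapt this line of argument to scheduling.

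Two further steps are needed. First, the reduction from disjointness rules out only fractions close to one. To reach the threshold $1/e$ we must exclude every form of coordination among many nodes. We do so by showing that their decisions are close to a mixture of Poisson samples. Second, storing a whole protocol tree takes space exponential in the total communication. Matching our lower bound requires space exponential only in the communication *per read*. We give such a data structure for independent channels. It borrows the idea of testing random supersets from [18].

### C. Main results and organization

The model is defined in Section II. Let $K_{\rm uni}(N,q,\gamma)$ be the smallest table size with which a single *universal* rule, reading $q$ bits per node and slot, attains a fraction $\gamma$ of the achievable rate region for all channel statistics. Let $K_{\rm tun}(N,q,\gamma)$ be the corresponding size when the rule may be *tuned* to the statistics. Clearly $K_{\rm tun}\le K_{\rm uni}$.

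**Theorem 1.** *Let $N\ge2$ and $1\le q\le N$. In the model of Section II the following hold.*

*(a) If $\gamma\le 1/e$, then $K_{\rm uni}\le2$.*

*(b) For every $\gamma_0\in(1/e,1)$ there is $c>0$ with the following property. If $\gamma_0\le\gamma<1$, $L=\ln\frac1{1-\gamma}$ and $M=\frac Nq\min\{1,\frac Lq\}$, then*

$$c\,\frac Nq\le\log_2(2K_{\rm uni})\le\frac Nq+\log_2q+3,$$

$$cM\le\log_2(2K_{\rm tun})\le C\,(M+\log_2N),$$

*where $C$ is an absolute constant.*

*(c) If $\gamma=1$, then $\frac{q}{4e}2^{N/q}\le K_{\rm tun}\le K_{\rm uni}\le4q\,2^{N/q}$.*

Thus, with a bounded number of reads, the table size jumps from constant to exponential exactly at the ALOHA fraction $1/e$. With tables of size $N^{d}$, for a large enough constant $d$, a fixed fraction in $(1/e,1)$ takes $\Theta(N/\log N)$ reads for universal rules and $\Theta(\sqrt{N/\log N})$ reads for tuned rules.

Section III gives the constructions. Section IV proves the lower bounds and examines their dependence on the signalling model. Section V concludes.

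## II. System Model

### A. Network Model

We use the network of [1]. Node $0$ is the source, and the nodes in $[N]=\{1,\dots,N\}$ are relays with traffic of their own. Link $i$ joins node $i$ to the destination. Its state $s_i(t)$ equals $1$ (ON) with probability $\rho_i\in(0,1]$, independently across nodes and slots. The source can always forward a packet to a relay. We treat this as a link $*$ with $s_*=\rho_*=1$, and write $\mathcal E=\{0,1,\dots,N,*\}$.

A relay whose link is OFF is silent. A slot is *successful* if exactly one node transmits, and only then is a packet moved. Arrivals are bounded, i.i.d. over slots and independent of the channels, with rates $\lambda_i$. Node $i$ holds $Q_i$ packets of its own, and relay $i$ holds $Q_{0i}$ packets of the source. Stability means that the time average of the expected total backlog is bounded.

The achievable rate region $\Lambda(\boldsymbol\rho)$ consists of the vectors $\boldsymbol\lambda\ge0$ such that

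$$\sum_{i\ge1}r_i\le\mu_*,\qquad\lambda_0\le\mu_0+\sum_{i\ge1}r_i,\qquad\lambda_i+r_i\le\mu_i\quad(i\ge1)\tag{1}$$

for some $r_i\ge0$. Here the $\mu_j$ are the link frequencies of some randomized rule that selects at most one ON link per slot.

### B. The Lookup Scheme

In a *$(q,K)$ scheduler* every node has a table of $K$ bits. Slot $t$ proceeds as follows.

1. All nodes receive a random seed $\xi(t)$. The seeds are i.i.d. and independent of the channels and arrivals.
2. An *update rule* fills the tables. It may use $\boldsymbol\lambda$, $\boldsymbol\rho$, $\xi(t)$ and the entire past of the network, but not $\mathbf s(t)$.
3. All nodes learn $\mathbf s(t)$.
4. Following a *lookup rule*, each node reads at most $q$ bits of its table and decides whether to transmit. Each address, and the decision, is a function of the node's index, $\xi(t)$, $\mathbf s(t)$ and the bits already read.
5. A transmitting node chooses its packet, and the source its next hop, in any way.

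The lookup rule, which includes the law of the seed, does not depend on the traffic. Computation and updates are free. A lookup rule *attains $\gamma$ at $\boldsymbol\rho$* if, for every $\gamma'<\gamma$ and every arrival process with rates in $\gamma'\Lambda(\boldsymbol\rho)$, some choice of steps 2 and 5 stabilizes the network. Attaining $1$ is throughput optimality.

Thus $K_{\rm uni}$ is the least $K$ for which one lookup rule attains $\gamma$ at every $\boldsymbol\rho$. Likewise, $K_{\rm tun}$ is the least $K$ such that at every $\boldsymbol\rho$ some lookup rule attains $\gamma$. We write

$$\kappa=\log_2(2K)\ge1 .$$

*Example 1.* RQ-CSMA is a $(1,2^{N+1})$ scheduler with a universal lookup rule. Draw its backoff times and activation coins in advance, and record for each state vector whether the node would transmit.

Suppose instead that the state vectors are merged into $J$ classes, independently of the traffic, with one chain per class. A node's decision can then be indexed by the class, by $s_0$, and by whether the node won the backoff. This is a $(1,4J)$ scheduler. By Theorem 1, guaranteeing a fixed fraction above $1/e$ takes $2^{\Omega(N)}$ chains, even if the classes are designed for $\boldsymbol\rho$.

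## III. Lookup Algorithms

The algorithms in this section use global queue lengths when updating the tables. Their purpose is to show that the lower bounds are tight in our model.

### A. Background and Preliminaries

The *current link* of an ON relay is its own link. The current link of the source is $0$ if $s_0=1$, and $*$ otherwise. For link weights $\mathbf w\ge0$ let

$$\mathrm{OPT}(\mathbf w)=\mathsf E\max_{j\in\mathcal E}w_js_j .$$

The *reward* of a successful slot is the weight of the transmitter's current link. Other slots have reward zero. Let $V_\xi(\mathbf w)$ be the largest expected reward, over all table contents, when the seed is $\xi$. The following lemma is the standard maximum weight argument [2]. It is proved in the Appendix.

**Lemma 1.** *(i) If a lookup rule attains $\gamma$ at $\boldsymbol\rho$, then $\mathsf E V_\xi(\mathbf w)\ge\gamma\,\mathrm{OPT}(\mathbf w)$ for all $\mathbf w\ge0$ with $w_0=w_*=0$.*

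*(ii) If this inequality holds for all $\mathbf w\ge0$ with $w_0\ge w_*$, then the rule attains $\gamma$ at $\boldsymbol\rho$.*

In the rest of this section, fix $\mathbf w$ with $w_0\ge w_*$. Order the links by nonincreasing weight, with $0$ before $*$. Let $P_j$ be the set of links preceding $j$, and let $x_j$ be the probability that $j$ is the first ON link. Then $x_j\le\rho_j$, $\sum_jx_j=1$ and $\mathrm{OPT}(\mathbf w)=\sum_jw_jx_j$.

### B. Two Universal Algorithms

*ALOHA.* Enable each link $j$ independently with probability $(1-e^{-x_j})/\rho_j\le1$. A node transmits if it has an enabled ON link. A relay stores one bit, and the source stores one bit for each value of $s_0$. Link $j$ is the only enabled ON link with probability

$$(1-e^{-x_j})\,e^{-(1-x_j)}\ge x_j/e,$$

and the reward is then at least $w_j$. Some fixed set of enabled links does at least as well as the random one. Lemma 1(ii) now gives Theorem 1(a).

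*Block tables.* Each node splits the other $N$ nodes into $q$ blocks of size at most $\lceil N/q\rceil$. For each block and each of its state patterns, the node stores whether the pattern contains an ON predecessor of its current link. A relay preceded by $*$ sets all its bits to one. The source keeps two such structures, one for each current link. A node with a current link transmits if the $q$ bits it reads are all zero.

Exactly the first ON link is used, so the rule attains $1$. Hence, for all $\gamma\le1$,

$$K_{\rm uni}\le2q\,2^{\lceil N/q\rceil}\le4q\,2^{N/q}.\tag{2}$$

### C. A Tuned Algorithm

Let $n=N+2$, and label the links $1,\dots,n$ in nondecreasing order of $\rho_j$. This labelling is the only use that the lookup rule makes of the statistics. We construct a test of whether a query set $X$ avoids a stored set $P$. Its parameters are reals $\ell\ge1$ and $0<\beta\le n/\ell$.

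Let $g$ range over the powers of two from $g_0$ to $g_1$. Here $g_0$ is the largest power of two not exceeding $\max\{1,\beta^2/n\}$, and $g_1$ is the smallest one that is at least $n$. List $X$ by increasing label, and cut the list into consecutive *$g$-groups* of $g$ elements, the last possibly shorter. The *span* of a group is the interval of labels from its least to its greatest element.

Put $m_g=g\,2^{\lfloor\beta/g\rfloor}$ if $g\le\beta$, and $m_g=1$ otherwise. By [19], there is a family of at most $4n^2$ functions $[n]\to[m_g]$ under which any two distinct labels collide with probability at most $1/m_g$. The seed supplies an independent uniform member $h$ for each value of $g$ and each group position.

> **Algorithm 1 (Disjointness test).** If $X$ is empty, return CLEAR. Otherwise process the single $g_1$-group. A $g$-group $G$ is processed as follows.
>
> 1. If $g=g_0$, read the bit "$G\cap P\ne\emptyset$". If it is one, stop and return BLOCKED.
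> 2. If $g>g_0$, read the bit "some $j\in P\cap\mathrm{span}(G)$ has $h(j)\in h(G)$". If it is one, process the at most two $(g/2)$-groups inside $G$.
>
> Stop and return BLOCKED if more than $C_1\sqrt{n\ell/\beta}$ reads would be needed. If the recursion finishes, return CLEAR.

**Lemma 2.** *For a suitable absolute constant $C_1\ge1$, Algorithm 1 has the following properties.*

*(i) Its table has $n^{O(1)}2^{O(\beta)}$ bits, and its contents depend only on $P$.*

*(ii) It never returns CLEAR when $X\cap P\neq\emptyset$.*

*(iii) Suppose that $\sum_{j\in P}\rho_j\le\ell$, that $X$ avoids $P$, and that each $j\notin P$ lies in $X$ independently with probability at most $\rho_j$. Then it returns CLEAR with probability at least $1-e^{-\ell}$.*

*Proof.* (i) A bit in step 2 is addressed by $g$, the span, $h$ and $h(G)$. For $g>\beta$ there is one possible set $h(G)$. For $g\le\beta$ there are at most $(em_g/g)^g\le(2e)^\beta$.

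Step 1 needs at most $(en/g_0)^{g_0}$ bits. This is $en$ if $g_0=1$. Otherwise $g_0\le\beta^2/n\le n$, and with $y=n/\beta\ge1$ the number is at most $\exp(\beta(1+2\ln y)/y)\le e^{2\beta}$.

(ii) Every group containing an element of $P$ reads a one.

(iii) Call a $g$-group with $g>g_0$ *positive* if its bit is one, whether or not it is visited. No bit in step 1 is one, and the full recursion makes at most one read plus two for each positive group. Define

$$\phi_g=2^{-\lfloor\beta/g\rfloor},\qquad\theta_g=\sqrt{\ell g\phi_g/n},\qquad\nu_g=\sqrt{n\ell\phi_g/g}.$$

Given $X$, the groups are positive independently. By the union bound, a $g$-group $G$ is positive with probability at most $\phi_g|P\cap\mathrm{span}(G)|$.

At level $g$, call link $j$ *light* if $\rho_j\le\theta_g$, and *heavy* otherwise. Let $U_g$ be the number of light links in $X$. Light links come first in the labelling, so at most $U_g/g+1$ groups contain one. Moreover, $\mathsf EU_g/g\le n\theta_g/g=\nu_g$.

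The other $g$-groups have disjoint spans consisting of heavy links, and $P$ contains at most $\ell/\theta_g$ heavy links. The number $U'_g$ of positive groups among them therefore satisfies $\mathsf E[U'_g\mid X]\le\phi_g\ell/\theta_g=\nu_g$.

As $\beta/g$ runs through a geometric progression of ratio two,

$$\nu:=\sum_{g>g_0}\nu_g=\sqrt{\frac{n\ell}\beta}\;\sum_{g>g_0}\sqrt{\frac\beta g\,2^{-\lfloor\beta/g\rfloor}}=O\Big(\sqrt{\frac{n\ell}\beta}\Big).$$

Let $B=\sum_{g>g_0}(U_g/g+U'_g)$. The sum of the terms $U_g/g$ is a combination of independent indicators with coefficients in $[0,1]$, since $\sum_{g\ge2}1/g\le1$ over powers of two. Given $X$, the sum of the $U'_g$ is a sum of independent indicators. Hence $\mathsf Ee^B\le e^{2(e-1)\nu}$, and so $\Pr(B>4\nu+\ell)\le e^{-\ell}$.

The number of positive groups is at most $B+\log_2(g_1/g_0)$. We have $\log_2(g_1/g_0)\le2+2\log_2(n/\beta)=O(\sqrt{n/\beta})$. Also $\ell\le\sqrt{n\ell/\beta}$, because $\beta\le n/\ell$. The claim follows for large enough $C_1$. ∎

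**Theorem 2.** *If $\ell\ge1$ and $q\ge C_1\ell$, then*

$$\log_2K_{\rm tun}(N,q,1-2e^{-\ell})=O(N\ell/q^2+\log N).$$

*Proof.* Take $\beta=C_1^2n\ell/q^2\le n/\ell$, so that Algorithm 1 reads at most $q$ bits. A node with current link $j$ runs the algorithm with $P=P_j$ and with $X$ the set of ON links other than $j$. It transmits on CLEAR. The source again keeps two structures. By Lemma 2(ii), only the first ON link can be used.

Let $H=\{j:\sum_{i\in P_j}\rho_i\le\ell\}$, an initial segment of the weight order. Conditioned on $j\in H$ being the first ON link, Lemma 2(iii) applies. The expected reward is thus at least $(1-e^{-\ell})\sum_{j\in H}w_jx_j$.

Either $H=\mathcal E$ or $\sum_{j\in H}\rho_j>\ell$. In both cases $\sum_{j\in H}x_j\ge1-e^{-\ell}$. Since $H$ contains the largest weights, $\sum_{j\in H}w_jx_j\ge(1-e^{-\ell})\mathrm{OPT}(\mathbf w)$. Lemma 1(ii) completes the proof. ∎

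## IV. Optimality of the Table Sizes

We take $\rho_0=1$ and give weight only to relays. The weights are determined by a random set $A$ of relays, and $S$ denotes the set of ON relays. Their indicators are $a_j$ and $s_j$, and $Z=A\cap S$.

Suppose that the seed is fixed and that the tables are functions of $A$. We may assume that every node makes exactly $q$ reads. For a set $T$ of $k$ relays, the *transcript* $\Pi_T(A,S)$ lists their addresses, the bits they read, and their decisions. We use two properties.

**(P1)** The inputs with a given transcript form a rectangle $\mathcal X\times\mathcal Y$. Indeed, the condition on $A$ is that the tables hold the listed bits. The condition on $S$ is that these bits lead to the listed addresses and decisions.

**(P2)** The transcript takes at most $2^{kq}$ values for fixed $S$, at most $2^{kq\kappa}$ values for fixed $A$, and at most $2^{2kq\kappa}$ values in all.

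### A. Fractions Close to One

Let $N'=N-1$, $\rho_N=1$, and $\rho_j=\rho$ for $j\in[N']$. In this subsection $A$ and $S$ are independent subsets of $[N']$. Let $F$ be the event that relay $N$ transmits.

**Lemma 3.** *Suppose that a lookup rule attains $1-\epsilon$ at these statistics. For any law of $A$, there are a seed and tables depending on $A$ such that the symmetric difference of $F$ and $\{Z=\emptyset\}$ has probability at most $2\epsilon$.*

*Proof.* Give weight $2$ to the relays in $A$, weight $1$ to relay $N$, and weight $0$ to all other links. On the symmetric difference, the reward falls short of $\max_jw_js_j$ by at least one. By Lemma 1(i), the expected shortfall with optimal tables is at most $\epsilon\,\mathrm{OPT}\le2\epsilon$. Average over $A$ and fix the best seed. ∎

**Theorem 3.** *Let $q\le N$. A $(q,K)$ rule that attains $1$ at these statistics with $\rho=1/2$ has $K\ge\frac q{4e}2^{N/q}$. If $q=1$, then $K\ge2^{N-2}$.*

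*Proof.* Apply Lemma 3 with uniform $A$ and $\epsilon=0$. Relay $N$ then transmits exactly when $A\cap S=\emptyset$, for all $A$ and $S$. We may assume that it reads exactly $r=\min\{q,K\}$ distinct cells.

Associate with $A$ the set of cells read when $S=[N']\setminus A$, together with their contents. Suppose that $A$ and $A'$ have the same record. Then the lookup for $[N']\setminus A$ also leads to a transmission on the table of $A'$, so $A'\subseteq A$. By symmetry $A=A'$. Therefore

$$\binom Kr2^r\ge2^{N-1}.\tag{3}$$

For $q=1$ this gives $K\ge2^{N-2}$. If $K\ge q$, it gives $(2eK/q)^q\ge2^{N-1}$, which implies the claim. If $K<q$, it forces $K=N-1$ and $q=N$, and the claim holds again. ∎

**Theorem 4.** *Let $0<\epsilon\le e^{-10}$ and $\ell=\min\{q,\frac1{10}\ln\frac1\epsilon\}$. If $q^2\kappa\le2^{-14}N'\ell$, then there are statistics at which no $(q,K)$ rule attains $1-\epsilon$.*

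*Proof.* Put $\rho=\sqrt{\ell\kappa/N'}$ and $\alpha=\rho/\kappa$. Let $A$ contain each element of $[N']$ independently with probability $\alpha$. The hypotheses give

$$1\le\ell\le q,\qquad\rho\le2^{-7},\qquad N'\alpha\rho=\ell,\qquad N'\alpha\ge128q,\qquad N'\rho\ge128q\kappa .$$

Suppose that a rule attains $1-\epsilon$, and apply Lemma 3. Since $\Pr(Z=\emptyset)\ge e^{-2\ell}$ and $\epsilon\le e^{-10\ell}$, we have $\Pr(F)\ge\frac12e^{-2\ell}\ge e^{-3q}$.

The transcripts of relay $N$ partition $F$ into rectangles. Choose one of them, $\mathcal X\times\mathcal Y$, with its conditional probability given $F$. By (P2), each $S$ lies in at most $2^q$ of the sets $\mathcal Y$. Hence

$$\mathsf E\frac1{\Pr(\mathcal X)}=\frac{\sum\Pr(\mathcal Y)}{\Pr(F)}\le\frac{2^q}{\Pr(F)},$$

where the sum is over these rectangles. Jensen's inequality gives $\mathsf E\ln(1/\Pr(\mathcal X))\le4q$. In the same way, $\mathsf E\ln(1/\Pr(\mathcal Y))\le4q\kappa$.

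Write $\Pr(a_j=1\mid\mathcal X)=\alpha u_j$ and $\Pr(s_j=1\mid\mathcal Y)=\rho v_j$. Relative entropy with respect to a product law is superadditive. Also, the binary divergence satisfies $D(p\|\alpha)\ge(\alpha-p)^2/(2\alpha)$ for $p\le\alpha$. Thus

$$\frac\alpha2\sum_j(1-u_j)_+^2\le\ln\frac1{\Pr(\mathcal X)} .$$

By Cauchy–Schwarz, the mean of $(1-u_j)_+$ over $j$ and the rectangle is at most $\sqrt{8q/(N'\alpha)}\le\frac14$. The mean of $(1-v_j)_+$ is at most $\frac14$ for the same reason. Since $uv\ge1-(1-u)_+-(1-v)_+$ for $u,v\ge0$,

$$\mathsf E\big[\,|Z|\bigm|F\,\big]=\alpha\rho\sum_j\mathsf E[u_jv_j]\ge\ell/2 .$$

On the other hand, $\mathsf E|Z|^2\le\ell^2+\ell\le2\ell^2$. A second use of Cauchy–Schwarz gives

$$\big(\tfrac\ell2\Pr(F)\big)^2\le\mathsf E|Z|^2\cdot\Pr(F,\ Z\ne\emptyset)\le4\ell^2\epsilon .$$

Hence $\epsilon\ge e^{-4\ell}/64$, which contradicts $\epsilon\le e^{-10\ell}$. ∎

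### B. Planting a Contender

Lemma 3 says nothing once $\epsilon\ge1/2$. To reach $1/e$ we study the joint behavior of all relays. From now on $A,S\subseteq[N]$, the relays in $A$ have weight one, and all other links have weight zero.

Fix $\ell>0$ and let $\tau=\ell/N\le1/2$. We use two ensembles. In both, the pairs $(a_j,s_j)$ are i.i.d. and equal $(1,1)$ with probability $\tau$.

*Product ensemble.* The bits $a_j$ and $s_j$ are independent, with means $\alpha$ and $\rho$ satisfying $\alpha\rho=\tau$. Put $\eta=\max\{q/(N\alpha),\,q\kappa/(N\rho)\}$.

*Mixed ensemble.* This is a variant of the distribution in [12]. Draw $G_j\in\{1,2,3\}$ with probabilities $\frac{1-\tau}2,\frac{1-\tau}2,\tau$.

- If $G_j=1$, then $s_j=0$ and $a_j$ is a fair bit.
- If $G_j=2$, then $a_j=0$ and $s_j$ is a fair bit.
- If $G_j=3$, then $a_j=s_j=1$.

Put $\eta=q\kappa/N$. Given $A$, the channels are independent with positive ON probabilities, so each $A$ defines a valid network. Its statistics depend on $A$, so we use this ensemble only for universal rules.

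In both ensembles $\eta\ge1/N$. For $V\subseteq[N]$, let $\mathbb P_V$ be the law conditioned on $V\subseteq Z$. The next lemma shows that a few relays can hardly detect one additional contender.

**Lemma 4.** *Let $T\subseteq V$, with $|T|=k$ and $|V|\le N/2$. Let $d_j$ be the total variation distance between the laws of $\Pi_T$ under $\mathbb P_V$ and $\mathbb P_{V\cup\{j\}}$. In either ensemble, the average of $d_j$ over $j\notin V$ is at most $16\sqrt{k\eta}$.*

*Proof.* Write $\Pi=\Pi_T$. For two input laws, let $d$ denote the total variation distance between the induced laws of $\Pi$. Nonnegative numbers satisfy $(fg-f'g')_+\le(f-f')_+g+f(g-g')_+$. Summing this over the rectangles of (P1) gives, for any laws $\mu,\mu'$ of $A$ and $\sigma,\sigma'$ of $S$,

$$d(\mu\times\sigma,\mu'\times\sigma')\le d(\mu\times\sigma,\mu'\times\sigma)+d(\mu\times\sigma,\mu\times\sigma').\tag{4}$$

Below, information is measured in nats under $\mathbb P_V$.

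In the product ensemble, (4) and Pinsker's inequality give

$$d_j\le\sqrt{\frac{I(a_j;\Pi)}{2\alpha}}+\sqrt{\frac{I(s_j;\Pi)}{2\rho}} .$$

By independence and (P2),

$$\sum_jI(a_j;\Pi)\le I(A;\Pi)\le I(A;\Pi\mid S)\le kq .$$

Similarly $\sum_jI(s_j;\Pi)\le kq\kappa$. There are at least $N/2$ indices outside $V$, so concavity bounds the average of $d_j$ by $2\sqrt{k\eta}$.

In the mixed ensemble, fix $j\notin V$ and condition on $G_{-j}=(G_i)_{i\ne j}$. This variable has the same law under $\mathbb P_V$ and $\mathbb P_{V\cup\{j\}}$. Given also $(a_j,s_j)=(x,y)$, the input has a product law $\mu_x\times\sigma_y$. Let $\Pi^{xy}$ be the resulting law of $\Pi$. Let $\delta_1$ and $\delta_2$ be the distances from $\Pi^{00}$ to $\Pi^{10}$ and to $\Pi^{01}$.

By (4), all four laws are within $\delta_1+\delta_2$ of $\Pi^{00}$. Hence $d_j\le2\,\mathsf E(\delta_1+\delta_2)$. By Pinsker's inequality, a fair choice between two laws at distance $\delta$ has mutual information at least $\delta^2/2$ with the sample. Therefore

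$$I_j:=I(a_j,s_j;\Pi\mid G_1,\dots,G_N)\ge\frac{1-\tau}{4}\,\mathsf E(\delta_1^2+\delta_2^2)\ge\frac1{16}\mathsf E(\delta_1+\delta_2)^2,$$

and so $d_j\le8\sqrt{I_j}$. The pairs are independent given $G_1,\dots,G_N$, so $\sum_jI_j\le H(\Pi)\le2kq\kappa$ by (P2). The average of $I_j$ is at most $4k\eta$, and the lemma follows. ∎

### C. Proving the Threshold at $1/e$

Let $D_j$ be the decision of relay $j$, and let $D_T$ be the multiset of decisions of the relays in $T$. A *Poisson sample* is a multiset consisting of a Poisson$(\ell)$ number of independent draws from some fixed law.

**Lemma 5.** *In either ensemble, the law of $D_Z$ is within total variation distance $C_\ell\,\eta^{1/5}$ of a mixture of Poisson samples. The constant $C_\ell$ depends only on $\ell$.*

*Proof.* We may assume $\eta\le1/32$. Put $m=\lceil\eta^{-1/5}\rceil$. Since $\eta\ge1/N$, we have $m\le N/2$.

Choose distinct relays $J_1,\dots,J_m$ uniformly at random, and draw the input from $\mathbb P_{\{J_1,\dots,J_m\}}$. Let $Y$ be a Poisson sample from the empirical law of $D_{J_1},\dots,D_{J_m}$. This is the required mixture. The use of an empirical law follows the proof of the finite de Finetti theorem in [20].

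Let $\Phi$ be any function from finite multisets to $[0,1]$, and define

$$\Delta(y_1,\dots,y_k)=\sum_{U\subseteq[k]}(-1)^{k-|U|}\,\Phi(y_U).$$

Then $|\Delta|\le2^k$, and Möbius inversion gives $\Phi(D_Z)=\sum_{T\subseteq Z}\Delta(D_T)$. Since $\Pr(T\subseteq Z)=\tau^{|T|}$,

$$\mathsf E\Phi(D_Z)=\sum_{k\ge0}\frac{\ell^k}{k!}\,b_k,\qquad b_k=\frac{N(N-1)\cdots(N-k+1)}{N^k}\ \operatorname*{avg}_{|T|=k}\mathsf E_{\mathbb P_T}\Delta(D_T),$$

with $b_k=0$ for $k>N$. The same expansion for $Y$ converges absolutely and gives

$$\mathsf E\Phi(Y)=\sum_{k\ge0}\frac{\ell^k}{k!}\,b'_k,\qquad b'_k=\mathsf E\Delta(D_{J_{r_1}},\dots,D_{J_{r_k}}),$$

where $r_1,\dots,r_k$ are independent and uniform on $[m]$.

For $k\le m$ we pass from $b'_k$ to $b_k$ in three steps.

1. The indices $r_i$ are distinct except with probability at most $k^2/m$. When they are distinct, symmetry allows us to replace them by $1,\dots,k$.
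2. Remove $J_m,J_{m-1},\dots,J_{k+1}$ from the conditioning, one at a time. Each is uniform outside the earlier indices. By Lemma 4, each removal changes the law of $(D_{J_1},\dots,D_{J_k})$ by at most $16\sqrt{m\eta}$ in total variation.
3. The leading factor in $b_k$ differs from one by at most $k^2/N\le k^2/m$.

It follows that

$$|b_k-b'_k|\le2^{k+1}\big(2k^2/m+16\,m^{3/2}\eta^{1/2}\big).$$

This also holds for $k>m$, because $|b_k|,|b'_k|\le2^k$. Summing with the weights $\ell^k/k!$ gives $|\mathsf E\Phi(D_Z)-\mathsf E\Phi(Y)|\le C_\ell\,\eta^{1/5}$. ∎

**Theorem 5.** *For every $\gamma>1/e$ there is $c>0$ such that the following hold.*

*(i) If $q\kappa\le cN$, then no $(q,K)$ rule attains $\gamma$ at every $\boldsymbol\rho$.*

*(ii) If $q^2\kappa\le cN$, then there is a $\boldsymbol\rho$, equal on all relays, at which no $(q,K)$ rule attains $\gamma$.*

*Proof.* Choose $\ell$ with $\gamma(1-e^{-\ell})>1/e$. For (i) use the mixed ensemble, for which $\eta\le c$. For (ii) use the product ensemble with $\rho=\sqrt{\ell\kappa/N}$ and $\alpha=\rho/\kappa$, for which

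$$\eta=\sqrt{q^2\kappa/(\ell N)}\le\sqrt{c/\ell}.$$

When $c$ is small, we have $\tau\le1/2$ in both cases and $\rho\le1$ in the second.

Suppose that a rule contradicts the statement. Apply Lemma 1(i) for each $A$, average over $A$, and fix the best seed. We obtain tables, depending on $A$, whose expected reward is at least

$$\gamma\Pr(Z\ne\emptyset)\ge\gamma(1-e^{-\ell}).$$

A positive reward requires that exactly one relay of $Z$ transmits. In a Poisson sample, the number of decisions "transmit" is Poisson with some mean $x$. It equals one with probability $xe^{-x}\le1/e$. Lemma 5 therefore gives

$$\gamma(1-e^{-\ell})\le1/e+C_\ell\,\eta^{1/5},$$

which is false for small $c$. ∎

*Proof of Theorem 1.* Part (a) was proved in Section III-B. Part (c) follows from (2) and Theorem 3. In part (b), the bounds on $K_{\rm uni}$ follow from (2) and Theorem 5(i) applied to $\gamma_0$.

The lower bound on $K_{\rm tun}$ follows from Theorem 4 when $L\ge10$. When $L<10$ we have $M\le10N/q^2$, and it follows from Theorem 5(ii) applied to $\gamma_0$.

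For the upper bound put $\ell=L+1$. Then $1-2e^{-\ell}\ge\gamma$, and $\ell\le4L$ because $\gamma>1/e$. If $q\ge C_1\ell$, use Theorem 2. Otherwise $N/q=O(M)$, and (2) suffices. ∎

### D. On the Signalling Model

RQ-CSMA follows the state announcements with a contention window. One could try to avoid the large table by letting that window carry queue information. A bounded amount of such information does not allow fractions arbitrarily close to one.

**Corollary 1.** *Suppose that, before step 4, an oracle knowing all queues and the current channel states broadcasts $b$ bits, which the lookup rule may use. Then Theorem 5 holds for every $\gamma>1-4^{-2^b}$, with $c$ depending on $\gamma$ and $b$.*

*Proof.* Let $R=2^b$, and let $D_j\in\{0,1\}^R$ list the decisions of relay $j$ for all $R$ messages. Running all $R$ lookups gives (P1) and (P2) with $Rq$ in place of $q$, so Lemmas 4 and 5 apply. Lemma 1(i) holds with the best message chosen in each state. A positive reward requires a coordinate in which exactly one vector of $D_Z$ has a one. It suffices to show that a Poisson sample has no such coordinate with probability at least $4^{-R}$.

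The multiplicities of the different vectors are independent Poisson variables. Repeat the following step while possible. If the remaining vectors with a one in some remaining coordinate have total mean at most $1$, delete those vectors and that coordinate.

Suppose that $r$ coordinates are deleted. With probability at least $e^{-r}$, no deleted vector occurs. Each other coordinate receives at least two ones from the remaining vectors with probability at least $1-2/e$. These last events are increasing, so they are positively correlated by Harris's inequality [21]. They are also independent of the deleted vectors. The required probability is thus at least $e^{-r}(1-2/e)^{R-r}\ge4^{-R}$. ∎

Theorem 1(b) does depend on the announcements being independent of the traffic, as they are in [1]. Suppose instead that the update rule may tell a node to withhold its announcement, so that it appears OFF to the others. Let only the links in the set $H$ of Theorem 2 announce or transmit. Each such link stores one predecessor bit per link, and reads the bits of $*$ and of the announced links. The expected number of announcements is at most $\ell+1$. A Chernoff bound and the proof of Theorem 2 show that $K=O(N)$ and $q=O(\ell)$ then attain $1-2e^{-\ell}$.

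Withholding does not remove the exponential cost of exact optimality. Let $N\ge3$ and let all $\rho_i=1/2$. Give weight $4$ to $A\subseteq[N-2]$, weight $3$ to relay $N$, weight $2$ to $[N-2]\setminus A$, and weight $1$ to relay $N-1$. As in Lemma 3, some seed permits the maximum reward in every state, for every $A$. Relay $N-1$ must transmit when it is the only ON relay, and must be silent when another is ON. Hence no other relay may withhold. The proof of Theorem 3, applied to the states with $s_0=s_{N-1}=0$ and $s_N=1$, now gives (3) with $2^{N-2}$ on the right.

## V. Conclusion

We determined the trade-off among table size, reads per slot and worst-case throughput for schedulers that, like RQ-CSMA, announce all channel states and then consult their memory through a traffic-independent rule. With a bounded number of reads, a subexponential table asymptotically guarantees no more than ALOHA, even when updates are free. Knowledge of the channel statistics reduces the exponent from $N/q$ to $N/q^2$ for each fixed fraction in $(1/e,1)$. For exact throughput optimality it saves at most a constant factor in table size.

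Two questions remain. The constants in Theorem 1(b) are undetermined, including their behavior as $\gamma$ decreases to $1/e$. We also do not know whether the tuned bound can be met by an update rule that exchanges no queue information.

## Appendix: Proof of Lemma 1

(i) Order the relays by nonincreasing weight, and let $x_i$ be the probability that $i$ is the first ON relay. The vector $(0,x_1,\dots,x_N)$ lies in $\Lambda(\boldsymbol\rho)$, and $\sum_iw_ix_i=\mathrm{OPT}(\mathbf w)$. Take Bernoulli arrivals with $\gamma'$ times these rates, where $\gamma'<\gamma$. The seed and the tables are independent of the current channel states, so each slot has expected reward at most $\mathsf EV_\xi(\mathbf w)$. After $t$ slots,

$$\sum_iw_i\,\mathsf EQ_i(t)\ge t\,\big(\gamma'\,\mathrm{OPT}(\mathbf w)-\mathsf EV_\xi(\mathbf w)\big).$$

Stability forces the bracket to be nonpositive. Let $\gamma'$ increase to $\gamma$.

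(ii) In each slot use the weights

$$w_0=Q_0,\qquad w_*=\max_i(Q_0-Q_{0i})_+,\qquad w_i=\max\{Q_i,Q_{0i}\},$$

and fill the tables so as to obtain $V_\xi(\mathbf w)$. A successful link of positive weight makes a packet transfer that attains its weight. A link of weight zero moves nothing. If $\boldsymbol\lambda$ satisfies (1), then

$$\sum_{i\ge0}\lambda_iQ_i\le\mu_0Q_0+\sum_{i\ge1}r_i(Q_0-Q_{0i})+\sum_{i\ge1}(r_iQ_{0i}+\lambda_iQ_i)\le\sum_{j\in\mathcal E}\mu_jw_j\le\mathrm{OPT}(\mathbf w).$$

Now let $\boldsymbol\lambda\in\gamma'\Lambda(\boldsymbol\rho)$, and let $\Psi$ be half the sum of the squares of all queue lengths. Since arrivals are bounded, the conditional expected increment of $\Psi$ is at most

$$B_0+\sum_i\lambda_iQ_i-\mathsf EV_\xi(\mathbf w)\le B_0-(\gamma-\gamma')\,\mathrm{OPT}(\mathbf w)$$

for a constant $B_0$. Moreover, $\mathrm{OPT}(\mathbf w)$ is at least $\min_i\rho_i$ times the longest queue. Summing over slots bounds the time average of the expected backlog. ∎
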